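# Principal Component Analysis with a family of weight matrices

Claude

*Autonomous unpublished manuscript*

## 1: Problem

Let $Y$ be an $n\times m$ data matrix, and let $A_1,\dots,A_k$ be positive semidefinite of order $m$, with $k\ge2$. Each vector $w$ of $k$ positive weights defines a loss

$$\sigma_w(X)=\sum_{i=1}^k w_i\operatorname{tr}(X-Y)A_i(X-Y)',$$

whose minimum over $\operatorname{rank}(X)\le p$ we call $\sigma_*(w)$.

De Leeuw (1985) uses such a family, with $k=2$, to handle a singular weight matrix $A$. His residuals must vanish on the null space of $A$, which has an orthonormal basis $L$. He replaces this requirement by the weight matrix $A+\varepsilon^2LL'$, performs one analysis for each term of an unbounded sequence of values of $\varepsilon$, and computes the limit. (For this constrained problem see also Golub, Hoffman and Stewart, 1987.) The same family arises when $k$ groups of variables have unknown error variances. With $Y$ transposed, it arises in fair principal component analysis (Samadi et al., 2018).

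We ask how many essentially different analyses such a family contains. Call a finite set of matrices of rank at most $p$ a *$\delta$-list* if, for every positive $w$, one of its members satisfies

$$\sigma_w(X)\le(1+\delta)\,\sigma_*(w).$$

The error is relative and the ratios of the weights are unbounded, so it is not obvious that such lists exist. For the minimization of $w_1x_1+w_2x_2$ over positive $x$ with $x_1x_2\ge1$, for instance, there is none for any $\delta$.

In this note we find the worst-case size of the shortest list, up to factors depending only on $k$. Let $m_1,\dots,m_k$ be positive integers with sum $M$, let $1\le p<M$, and put

$$\nu=\#\{\beta\in\mathbf Z^k \mid 0\le\beta_i\le m_i,\ \textstyle\sum_i\beta_i=p\}.$$

Thus $\nu$ counts the ways to distribute $p$ components over the $k$ groups.

**Main result.** *For every $\delta>0$, every problem with $\operatorname{rank}(YA_i)\le m_i$ for all $i$ has a $\delta$-list with at most*

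$$C_k\,\nu\,\bigl(1+\delta^{-(k-1)/2}\bigr)$$

*members. For all $m_1,\dots,m_k,p,\delta$ some such problem needs at least $c_k\,\nu\,(1+\delta^{-(k-1)/2})$ members. The positive constants $C_k$ and $c_k$ depend only on $k$.*

The two halves are theorems 6 and 7. For $\delta\le1$ the upper bound is at most of order $(p/\sqrt\delta)^{k-1}$, whatever the dimensions and the conditioning of the data. The list we construct approximates all residual singular values simultaneously. It also serves the singular problems in which some weights are zero or infinite.

The closest earlier work is in parametric and multiobjective optimization. Papadimitriou and Yannakakis (2000) obtain approximate Pareto sets of size $O((b/\delta)^{k-1})$ when the objective values lie between $2^{-b}$ and $2^b$. Lists for weighted sums are studied by Diakonikolas and Yannakakis (2008), Helfrich et al. (2022), and Gupta, Moondra and Singh (2025). Mairal and Yu (2012) obtain the rate $\delta^{-1/2}$ for the lasso path. All these size bounds involve a range parameter, such as $b$ or the logarithm of the range of the penalty. In our problem no such parameter is bounded.

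For low rank approximation, Deshpande et al. (2006) show that some $p$ columns span a solution within a factor $p+1$. This gives a list that is free of the range, but it has $\binom Mp$ members and accuracy $p+1$. Woodruff and Zhou (2026) study a related quantity, the total movement of a near-optimal subspace as rows are added to a matrix.

The exponent $(k-1)/2$ comes from the approximation of convex bodies by polytopes (Dudley, 1974), and our final counting step adapts that argument. The main work is to show that the unbounded set of weights can be treated as about $\nu$ bounded pieces.

## 2: Notation

Choose $n\times m_i$ matrices $Y_i$ with $Y_iY_i'=YA_iY'$. Put $Z=(Y_1\mid\dots\mid Y_k)$ and $S(w)=\sum_i w_iY_iY_i'$. If the orthogonal projector $P$ has the columns of $X$ in its range, then

$$\sigma_w(X)\ge\sigma_w(PY)=\operatorname{tr}(I-P)S(w).$$

We may therefore work with lists of projectors. Also $\sigma_*(w)=\sum_{q>p}\lambda_q(S(w))$, where eigenvalues are in decreasing order.

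If $\operatorname{rank}(Z)\le p$, one projector has zero loss for all $w$. Otherwise, in sections 3 to 5, we restrict everything to the column space of $Z$. So there we assume that $Z$ has full row rank $n>p$.

Write $w_i=e^{x_i}$ and $S_x=S(w)$. For a projector $P$ of rank $p$, let $\mu_1\ge\dots\ge\mu_{n-p}$ be the eigenvalues of the compression of $S_x$ to the null space of $P$. They are the squared singular values of the weighted residual. Define the *excess*

$$E(P,x)=\sum_{q=1}^{n-p}\log\frac{\mu_q}{\lambda_{p+q}(S_x)}.$$

By interlacing every term is nonnegative. Hence $E(P,x)\le\log(1+\delta)$ implies $\mu_q\le(1+\delta)\lambda_{p+q}(S_x)$ for every $q$, and in particular $\sigma_w(PY)\le(1+\delta)\sigma_*(w)$.

The coordinates of $\mathbf R^M$ come in $k$ blocks. For $h\in\mathbf R^k$ let $[h]$ be the diagonal matrix of order $M$ with $h_i$ on block $i$, and let $\operatorname{osc}(h)=\max h_i-\min h_i$. For $B\subseteq\{1,\dots,k\}$ the indicator vector is $1_B$, and $a(B)=\sum_{i\in B}a_i$. The vector of ones is $1$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The symbol $C_k$ denotes constants that depend only on $k$, not always the same.

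For an $M\times p$ matrix $U$ with $U'U=I$ define

$$\kappa_U(h)=\log\det(U'e^{[h]}U),\qquad a_U=\nabla\kappa_U(0),\qquad R_U(h)=\kappa_U(h)-\langle a_U,h\rangle .$$

Then $(a_U)_i=\operatorname{tr}U'[1_{\{i\}}]U$ lies in $[0,m_i]$, and these numbers add up to $p$.

Finally put

$$\Sigma_x=e^{[x]/2}Z'Ze^{[x]/2},\qquad \varphi(x)=\sum_{q\le p}\log\lambda_q(S_x).$$

The matrices $\Sigma_x$ and $S_x$ have the same nonzero eigenvalues. For each $x$ we fix a matrix $U_x$ of orthonormal eigenvectors for the $p$ largest eigenvalues of $\Sigma_x$. In case of ties any choice will do.

## 3: Determinants

The function $\kappa_U$ is the cumulant generating function of the block counts of a determinantal point process. Its convexity, and the Bernoulli representation used below, are familiar in that setting (Hough et al., 2006). We derive what we need directly.

**Theorem 1:**

a: $\kappa_U$ is convex, and $\kappa_U(h+c1)=\kappa_U(h)+cp$.

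b: If $(g_i-g_j)(h_i-h_j)\ge0$ for all $i,j$, then $\kappa_U(g+h)\ge\kappa_U(g)+\kappa_U(h)$.

c: If $\operatorname{osc}(h)\le1$, then $R_U(-h)\le e^2R_U(h)$.

**Proof:** Let $\Pi=\Pi(z)$ be the projector on the column space of $e^{[z]/2}U$, with blocks $\Pi_{ij}$. The derivative of $\kappa_U$ at $z$ in direction $h$ is $\operatorname{tr}[h]\Pi$. That of $\Pi$ is $\frac12(N+N')$, where $N=(I-\Pi)[h]\Pi$. Using $\Pi^2=\Pi$ we get

$$D^2\kappa_U(z)(g,h)=\operatorname{tr}[g][h]\Pi-\operatorname{tr}[g]\Pi[h]\Pi=\sum_{i<j}\|\Pi_{ij}\|^2(g_i-g_j)(h_i-h_j).\tag{1}$$

This gives convexity, and the identity in a is immediate. For b, integrate (1) over $z=\tau g+\tau'h$ with $0\le\tau,\tau'\le1$, and use $\kappa_U(0)=0$.

For c let $f(\tau)=\kappa_U(\tau h)$. Then $f''=\|N\|^2$, and one more differentiation gives

$$f'''=\operatorname{tr}N'[h]N-\operatorname{tr}N[h]N'.$$

Both traces lie between $\|N\|^2\min h_i$ and $\|N\|^2\max h_i$. So $|f'''|\le f''$, and $f''(-\tau)\le e^2f''(\tau)$ for $0\le\tau\le1$. Now use $R_U(\pm h)=\int_0^1(1-\tau)f''(\pm\tau)\,d\tau$. Q.E.D.

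Let $\theta_1,\dots,\theta_p\in[0,1]$ be the eigenvalues of $U'[1_B]U$. Let $\xi_B$ be a sum of independent Bernoulli variables with these means. Then

$$\exp\kappa_U(c1_B)=\prod_q(1-\theta_q+\theta_qe^c)=\mathbf E\,e^{c\xi_B}.\tag{2}$$

The mean of $\xi_B$ is $a_U(B)$. By (1), with $\Pi=UU'$, its variance is

$$v_B=\sum_q\theta_q(1-\theta_q)=\sum_{i\in B,\,j\notin B}\|\Pi_{ij}\|^2.\tag{3}$$

**Theorem 2:** There is an integer $j_B$ with the following properties.

a: $\Pr(\xi_B\ge j_B)\ge\frac12$ and $\Pr(\xi_B\le j_B)\ge\frac12$.

b: $|a_U(B)-j_B|\le\min(1,2v_B)$.

c: One of $\Pr(\xi_B>j_B)$ and $\Pr(\xi_B<j_B)$ is at least $\frac18\min(1,v_B)$.

**Proof:** Jogdeo and Samuels (1968) prove that a sum of independent Bernoulli variables has a median equal to its mean rounded up or down. Let $j_B$ be this median. This gives a, and the bound 1 in b.

Let $j$ be the number of $\theta_q$ larger than $\frac12$. A median minimizes the mean absolute deviation, so

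$$|a_U(B)-j_B|\le\mathbf E|\xi_B-j_B|\le\mathbf E|\xi_B-j|\le\sum_q\min(\theta_q,1-\theta_q)\le2v_B .$$

The characteristic function of $\xi_B$ at $\vartheta$ has modulus at most $\exp(-v_B(1-\cos\vartheta))$. Fourier inversion gives $\Pr(\xi_B=j_B)\le\frac12(1+e^{-v_B})$. Thus $\Pr(\xi_B\ne j_B)\ge\frac14\min(1,v_B)$, which proves c. Q.E.D.

The next theorem connects these functions with the approximation problem.

**Theorem 3:** Let $V$ be $M\times p$ with $V'V=I$ and $\det(U_x'V)\ne0$. Then the projector $P$ on the column space of $Ze^{[x]/2}V$ has rank $p$, and for all $h$ the following hold.

a: $\varphi(x+h)\ge\varphi(x)+2\log|\det(U_x'e^{[h]}V)|-\kappa_V(h)$. In particular $\varphi(x+h)\ge\varphi(x)+\kappa_{U_x}(h)$.

b: $E(P,x+h)\le\varphi(x+h)-\varphi(x)+\kappa_V(-h)-2\log|\det(U_x'V)|$.

**Proof:** Dropping all but $p$ terms from the spectral decomposition of $\Sigma_x$ shows that every $M\times p$ matrix $H$ satisfies

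$$\det(H'\Sigma_xH)\ge e^{\varphi(x)}\det(U_x'H)^2.\tag{4}$$

By interlacing we also have $\det(H'\Sigma_{x+h}H)\le e^{\varphi(x+h)}\det(H'H)$. Take $H=e^{[h]/2}V$ in this last inequality and $H=e^{[h]}V$ in (4). The two left sides coincide, and a follows. The special case is $V=U_x$.

Put $F=Ze^{[x]/2}V$ and $S=S_{x+h}$. By (4), $\det(F'F)\ge e^{\varphi(x)}\det(U_x'V)^2>0$, so $P$ has rank $p$. Jacobi's identity for complementary minors gives

$$\prod_q\mu_q=\det S\cdot\frac{\det(F'S^{-1}F)}{\det(F'F)} .$$

The matrix $e^{[x+h]/2}Z'S^{-1}Ze^{[x+h]/2}$ is a projector. Hence $Z'S^{-1}Z\preceq e^{-[x+h]}$, and $F'S^{-1}F\preceq V'e^{-[h]}V$. Since $\det S=e^{\varphi(x+h)}\prod_q\lambda_{p+q}(S)$, this proves b. Q.E.D.

## 4: Splitting

When some $v_B$ is small, the solution can stay almost the same over a very long range of weights. A small error in the solution may then be greatly magnified at the other end of that range. We remove such errors by making the solution split exactly.

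Take a partition of $\{1,\dots,k\}$ into *clusters*, and let $\mathcal L$ be the span of their indicator vectors. Call $V$ *split* if each of its columns is supported on the blocks of a single cluster. For split $V$ with $V'V=I$, the number of columns in cluster $B$ is $a_V(B)$. Moreover

$$R_V(h+\ell)=R_V(h)\qquad(\ell\in\mathcal L).\tag{5}$$

Call $h$ *short* if $\operatorname{osc}(h-\ell)\le1$ for some $\ell\in\mathcal L$.

**Theorem 4:** Let $U'U=I$, and let $\eta$ be the sum of the $v_B$ over the clusters $B$. If $\eta\le1/120$, there is a split $V$ with $V'V=I$ and the following properties.

a: $\log|\det(U'e^{[h]}V)|\ge\kappa_V(h)-32\eta$ for all short $h$.

b: $|(a_V)_i-(a_U)_i|\le4\eta$ for all $i$.

**Proof:** Obtain $\Pi^\circ$ from $\Pi=UU'$ by setting all entries between different clusters equal to zero. The eigenvalues $\theta$ of $\Pi^\circ$ lie in $[0,1]$ and add up to $p$. By (3),

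$$\sum\theta(1-\theta)=\|\Pi-\Pi^\circ\|^2=\eta .$$

So $\sum\min(\theta,1-\theta)\le2\eta<1$, and exactly $p$ eigenvalues exceed $\frac12$. Their eigenvectors can be collected in a split orthonormal matrix $V_0$, with

$$\|U'V_0\|^2=\operatorname{tr}V_0'\Pi^\circ V_0\ge p-2\eta .$$

The singular values of $U'V_0$ are at most one, and therefore $\det(U'V_0)^2\ge1-2\eta$.

Now let $V$ maximize $|\det(U'V)|$ over the compact set of split orthonormal matrices. Write $U=(V+G)T$, with $T=V'U$ and $V'G=0$. Then $\det(I+G'G)=(\det T)^{-2}\le(1-2\eta)^{-1}$, so that

$$\|G\|^2\le4\eta,\qquad\log|\det T|\ge-2\eta .$$

Call $N$ *admissible* if $V'N=0$ and each column of $N$ is supported on the same cluster as the corresponding column of $V$. For such $N$,

$$U'(V+N)=T'(I+G'N).\tag{6}$$

The matrix $(V+\tau N)(I+\tau^2N'N)^{-1/2}$ is split and orthonormal. By (6) its value of the objective is $|\det T|\,(1+\tau\operatorname{tr}G'N+O(\tau^2))$. Hence $\operatorname{tr}G'N=0$ for all admissible $N$.

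For a, take $N=e^{[h]}V(V'e^{[h]}V)^{-1}-V$. It is admissible, and it does not change if an element of $\mathcal L$ is added to $h$. For short $h$ we thus have $\|N\|_2\le\|V+N\|_2\le e$, and $\|G'N\|^2\le4e^2\eta\le\frac14$.

The eigenvalues $\zeta$ of $G'N$ have sum zero and satisfy $\sum|\zeta|^2\le\|G'N\|^2$. Because $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le\frac12$, we find $\log|\det(I+G'N)|\ge-4e^2\eta$. By (6),

$$\log|\det(U'e^{[h]}V)|=\kappa_V(h)+\log|\det T|+\log|\det(I+G'N)|\ge\kappa_V(h)-32\eta .$$

For b, put $J=[1_{\{i\}}]$. The matrix $(I-VV')JV$ is admissible, so $\operatorname{tr}G'JV=0$. Let $Q=(V+G)(V+G)'-\Pi$. Since $\Pi=(V+G)(I+G'G)^{-1}(V+G)'$, the matrix $Q$ is positive semidefinite, and its trace is $\|G\|^2$. Then

$$(a_U)_i-(a_V)_i=\operatorname{tr}G'JG-\operatorname{tr}JQ,$$

and both terms on the right lie in $[0,4\eta]$. Q.E.D.

## 5: Construction

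Fix $0<\gamma\le2^{-k-8}$, and put $\bar\eta=2^{k+1}\gamma$. We attach some finite data to each $x\in\mathbf R^k$. The quantities $\xi_B$, $v_B$, $j_B$ are those of $U_x$, and $B$ runs over the nonempty proper subsets of $\{1,\dots,k\}$.

Call $B$ *weak* if $v_B<\gamma$, and *strong* otherwise. Put two indices in the same cluster if no weak set separates them. By (3), the number $\eta$ of theorem 4 is at most twice the sum of $v_B$ over the weak sets. So $\eta\le\bar\eta<1/120$. Let $V_x$ be the split matrix given by theorem 4, and let $b(x)=a_{V_x}$. Let $P_x$ be the projector on the column space of $Ze^{[x]/2}V_x$.

The *depth* of $x$ is the smallest integer $d\ge0$ such that $v_B\ge2^{-d}$ for all strong $B$. If $d\ge1$, choose a strong set $B_*$ with $v_{B_*}<2^{1-d}$. In all cases $2^{-d}\ge\gamma/2$.

For each strong $B$, theorem 2c allows us to choose a sign such that

$$\Pr\bigl(\pm(\xi_B-j_B)\ge1\bigr)\ge2^{-d-3}.\tag{7}$$

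The *type* of $x$ consists of:

- the depth, the family of weak sets, and $B_*$ if $d\ge1$;
- the signs in (7) and all medians $j_B$;
- the number of columns of $V_x$ in each cluster.

There are at most $C_k\nu$ types of any given depth. Indeed, by rounding the coordinates of $a_{U_x}$ up or down we obtain one of the $\nu$ vectors $\beta$. By theorems 2b and 4b, this $\beta$ determines all medians and column counts up to errors of at most $C_k$. The other data have at most $C_k$ possible values.

Points of the same type have the same clusters, and hence the same $\mathcal L$.

**Theorem 5:** Let $x$ and $y$ have the same type, of depth $d$, and let $h=y-x$.

a: $\operatorname{osc}(h-\ell)\le k(d+4)$ for some $\ell\in\mathcal L$.

b: If $h$ is short, then $E(P_x,y)\le9\,\bigl(\langle b(y)-b(x),h\rangle+128\bar\eta\bigr)$.

**Proof:** Decompose $h$ by its level sets, as $h=c1+\sum_rg_r1_{B_r}$. The sets $B_r$ are nested, there are at most $k-1$ of them, and $g_r>0$. Apply theorem 3a in both directions, and then theorem 1b. This gives

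$$0\ge\kappa_{U_x}(h)+\kappa_{U_y}(-h)\ge\sum_r\Bigl\{\kappa_{U_x}(g_r1_{B_r})+\kappa_{U_y}(-g_r1_{B_r})\Bigr\}.$$

Consider one term, and drop the index $r$. The median $j_B$ is the same at $x$ and at $y$. By (2) and theorem 2a,

$$\kappa_{U_x}(g1_B)\ge gj_B-\log2,\qquad\kappa_{U_y}(-g1_B)\ge-gj_B-\log2 .$$

So every term is at least $-2\log2$.

If $B$ is strong with sign plus, (7) gives $\kappa_{U_x}(g1_B)\ge g(j_B+1)-(d+3)\log2$. If the sign is minus, it gives $\kappa_{U_y}(-g1_B)\ge-g(j_B-1)-(d+3)\log2$. In both cases the term is at least $g-(d+4)\log2$.

It follows that the $g_r$ of the strong sets add up to at most $k(d+4)$. Weak sets are unions of clusters, so their indicators are in $\mathcal L$. This proves a.

For b, combine theorem 3a with theorem 4a, first at $x$ and then at $y$. Using $R_{V_y}\ge0$ we get

$$\langle b(x),h\rangle+R_{V_x}(h)-64\bar\eta\ \le\ \varphi(y)-\varphi(x)\ \le\ \langle b(y),h\rangle+64\bar\eta .$$

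Put $\Delta=\langle b(y)-b(x),h\rangle+128\bar\eta$. Then $0\le R_{V_x}(h)\le\Delta$. Theorem 3b, theorem 4a at zero, and the upper bound just obtained give

$$E(P_x,y)\le\Delta+R_{V_x}(-h).$$

By (5) and theorem 1c the last term is at most $e^2\Delta$. Q.E.D.

**Theorem 6:** Suppose $\operatorname{rank}(Z)>p$ and $0<\delta\le1$. There is a set of at most $C_k\,\nu\,\delta^{-(k-1)/2}$ projectors of rank $p$ which contains, for each $y\in\mathbf R^k$, a member with $E(P,y)\le\log(1+\delta)$. The corresponding matrices $PY$ form a $\delta$-list.

**Proof:** Take $\gamma=2^{-k-13}\delta$. Fix a type of depth $d$ with $c$ clusters. Let $\mathcal H$ be the orthogonal complement of $\mathcal L$, of dimension $k-c$, and let $\bar x$ be the projection of $x$ on $\mathcal H$.

By theorem 5a the points of this type can be divided into at most $C_k(d+1)^{k-1}$ *pieces*, in each of which $\bar x$ has diameter at most $\frac12$. Differences of points in one piece are short. The differences $b(y)-b(x)$ belong to $\mathcal H$, because the column counts agree. They have norm at most $C_k$, by theorems 2b and 4b applied to singletons.

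For each piece we shall choose a positive definite operator $T$ on $\mathcal H$, and put

$$\psi(x)=T\bar x+T^{-1}b(x)^{\mathcal H},$$

where $b(x)^{\mathcal H}$ is the projection of $b(x)$ on $\mathcal H$. This is a rescaled form of the parametrization of Minty (1962). Within the piece,

$$\langle b(y)-b(x),y-x\rangle\le\tfrac14\|\psi(y)-\psi(x)\|^2 .$$

Divide the piece into *classes*, according to the cube containing $\psi(x)$ in a grid of side $\sqrt\gamma$ on $\mathcal H$. Choose one point $x$ in each nonempty class, and put $P_x$ in the list. For every $y$ in that class, theorem 5b gives

$$E(P_x,y)\le9\,(k/4+2^{k+8})\,\gamma\le\delta/2\le\log(1+\delta).$$

It remains to count the classes.

If $c\ge2$, take $T=I$. A piece then has at most $C_k\gamma^{-(k-2)/2}$ classes. Since $d\le\log_2(2/\gamma)$, all these types together contribute at most

$$C_k\,\nu\,\bigl(\log_2(2/\gamma)\bigr)^k\,\gamma^{-(k-2)/2}\le C_k\,\nu\,\gamma^{-(k-1)/2}.$$

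If $c=1$, then $\eta=0$ and $b(x)=a_{U_x}$. For $d=0$ take $T=I$, which gives at most $C_k\gamma^{-(k-1)/2}$ classes in a piece.

For $c=1$ and $d\ge1$, let $u$ be the unit vector along the projection of $1_{B_*}$ on $\mathcal H$. By theorem 2b, $b(x)(B_*)$ is within $2^{2-d}$ of the common median. So $\langle b(x),u\rangle$ varies by at most $C_k2^{-d}$ over the piece. Let $T$ multiply $u$ by $2^{-d/2}$ and fix the vectors orthogonal to $u$. Then $\psi$ varies by at most $C_k2^{-d/2}$ along $u$, and by at most $C_k$ in the other directions. Take $u$ as one axis of the grid. Because $2^{-d}\ge\gamma/2$, the piece has at most $C_k2^{-d/2}\gamma^{-(k-1)/2}$ classes.

The types with $c=1$ therefore contribute at most

$$C_k\,\nu\,\gamma^{-(k-1)/2}\sum_{d\ge0}(d+1)^{k-1}2^{-d/2},$$

and the series converges. Q.E.D.

For $\delta>1$ we use the list for $\delta=1$. This completes the upper half of the main result.

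## 6: Lower bound

We construct one data matrix that contains about $\nu$ copies of a few fixed problems with $k$ variables, at widely different scales. Each copy is a singular problem of De Leeuw's kind, in which some variables must be fitted exactly.

**Theorem 7:** Let $m_1,\dots,m_k\ge1$, $1\le p<M$ and $\delta>0$. Let $A_i=[1_{\{i\}}]$. There is a nonsingular $Y$ of order $M$ for which every $\delta$-list has at least $c_k\,\nu\,(1+\delta^{-(k-1)/2})$ members, with $c_k>0$ depending only on $k$.

**Proof:** We begin with the small problems. Let $\Gamma$ be the Cauchy matrix of order $k$ with elements $1/(i+j)$. For $1\le q<k$ and positive $\omega$, let $f_q(\omega)$ be the sum of the $k-q$ smallest eigenvalues of $\Gamma^{1/2}\operatorname{diag}(\omega)\Gamma^{1/2}$.

All minors of $\Gamma$ are positive. By the theorem of Gantmacher and Krein (2002), its eigenvalues $\lambda_r$ are therefore simple, and the matrix $(u_1\mid\dots\mid u_q)$ of its first $q$ unit eigenvectors has no vanishing minor of order $q$. So $f_q$ is smooth near $\omega=1$. Second order perturbation theory gives

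$$D^2f_q(1)(h,h)=-2\sum_{r\le q<s}\frac{\lambda_r\lambda_s}{\lambda_r-\lambda_s}\bigl(u_r'\operatorname{diag}(h)u_s\bigr)^2 .$$

This vanishes only if the span of $u_1,\dots,u_q$ is invariant under $\operatorname{diag}(h)$. For nonconstant $h$ the span would then split over a nonempty proper set $B$ of coordinates and its complement. All nonzero minors of order $q$ would use the same number of rows from $B$, which is impossible. Thus $f_q$ is strongly concave on a ball around $1$ in the hyperplane $\sum\omega_i=k$.

Let $l$ be a linear function with $l\ge f_q$. If $l\le(1+\delta)f_q$ at two points of the ball, then strong concavity at their midpoint shows that their distance is at most $C_k\sqrt\delta$. Comparing volumes, we obtain the following.

$(*)$ If some linear functions $l\ge f_q$ have minimum at most $(1+\delta)f_q$ for all positive $\omega$, there are at least $c_k'(1+\delta^{-(k-1)/2})$ of them.

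Next we embed the small problems, using the classical orthogonalization of rational functions by Blaschke products (the Takenaka–Malmquist construction). Let

$$z_{ir}(\zeta)=(\zeta+i)^{-r-1},\qquad1\le i\le k,\quad0\le r<m_i .$$

Regard these as Laplace transforms of real functions in $L^2(0,\infty)$, with the inner product of that space. They are linearly independent, and we identify their span isometrically with $\mathbf R^M$. Define

$$\mathcal A=\{\alpha\in\mathbf Z^k\mid0\le\alpha_i<m_i,\ \ p-k<|\alpha|<p\},\qquad|\alpha|=\textstyle\sum_i\alpha_i .$$

Let $\mathcal K_\alpha$ be the span of the $z_{ir}$ with $r<\alpha_i$. It has dimension $|\alpha|$. For $\alpha\in\mathcal A$ put

$$g_i(\zeta)=\frac1{\zeta+i}\prod_j\Bigl(\frac{\zeta-j}{\zeta+j}\Bigr)^{\alpha_j}.$$

These functions have three properties.

- By partial fractions, $g_i-\tau_iz_{i\alpha_i}\in\mathcal K_\alpha$ for some real $\tau_i\ne0$.
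- The inner product of $g_i$ with $z_{jr}$ is a multiple of the $r$-th derivative of $g_i$ at $j$. Hence $g_i\perp\mathcal K_\alpha$.
- The product over $j$ has modulus one on the imaginary axis. By Plancherel's theorem the Gram matrix of $g_1,\dots,g_k$ is $\Gamma$, for every $\alpha$.

Let $Y_\rho$ have the columns $\rho^rz_{ir}$ in block $i$, where $\rho>0$. Given $\alpha\in\mathcal A$ and positive $\omega$, take $w_i=\rho^{-2\alpha_i}\tau_i^2\omega_i$. Then

$$\sigma_w(PY_\rho)=\sum_{i,r}\rho^{2(r-\alpha_i)}\tau_i^2\omega_i\|(I-P)z_{ir}\|^2.\tag{8}$$

Put $q=p-|\alpha|$. Projecting on the sum of $\mathcal K_\alpha$ and a leading $q$-dimensional eigenspace of $\sum\omega_ig_ig_i'$ shows that $\limsup_{\rho\to0}\sigma_*(w)\le f_q(\omega)$.

Suppose that $Y_\rho$ has a $\delta$-list of size $N$ for a sequence $\rho\to0$. We may take the lists to consist of projectors of rank $p$. Along a subsequence they converge to $P_1,\dots,P_N$. By (8), for every $\alpha$ and $\omega$ some $P_s$ has $\mathcal K_\alpha$ in its range and satisfies

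$$l_s(\omega):=\sum_i\omega_i\|(I-P_s)g_i\|^2\le(1+\delta)f_q(\omega).$$

Whenever the range of $P_s$ contains $\mathcal K_\alpha$, its part orthogonal to $\mathcal K_\alpha$ has dimension $q$. Hence $l_s\ge f_q$ everywhere. By $(*)$, each $\mathcal K_\alpha$ is contained in the range of at least $c_k'(1+\delta^{-(k-1)/2})$ of the $P_s$.

One range contains $\mathcal K_\alpha$ for at most $k^k$ elements $\alpha$ of $\mathcal A$. To see this, let $\bar\alpha$ be their coordinatewise maximum. The range contains $\mathcal K_{\bar\alpha}$, so $|\bar\alpha|\le p$. Therefore $0\le\bar\alpha_i-\alpha_i<k$ for all $i$.

Finally $\#\mathcal A\ge2^{-k}\nu$, because each $\beta$ counted by $\nu$ equals $\alpha+1_B$ for some $\alpha\in\mathcal A$ and some $B$. Take $B=\{i\mid\beta_i=m_i\}$ if this set is nonempty; it is proper since $p<M$. Otherwise take for $B$ a single index with $\beta_i\ge1$.

It follows that $N\ge c_k'(2k)^{-k}\,\nu\,(1+\delta^{-(k-1)/2})$. So for all sufficiently small $\rho$ the matrix $Y_\rho$ has no shorter list. Q.E.D.

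## 7: Relationship with the penalty method

Extend $\sigma_w$ to $w\in[0,\infty]^k$, with the convention $\infty\cdot0=0$. An infinite weight $w_i$ then imposes the constraint $(X-Y)A_i=0$.

The projectors of section 5 need not solve any problem in the family exactly. The next theorem shows that, for the least squares loss, we can use exact solutions and their limits instead. Reductions of this kind, by Carathéodory's theorem, are standard in parametric optimization.

**Theorem 8:**

a: A $\delta$-list contains a member with $\sigma_w(X)\le(1+\delta)\sigma_*(w)$ for every $w\in[0,\infty]^k$.

b: If there is a $\delta$-list of size $N$, there is one of size at most $kN$ whose members are limits of exact minimizers for positive weights.

**Proof:** For a, replace zero weights by $1/j$ and infinite weights by $j$, and let $j\to\infty$. The loss of each fixed matrix converges to its value under $\sigma_w$, possibly infinite. Before the limit, the minimum over the list is at most $1+\delta$ times the loss of any fixed matrix of rank at most $p$. The list is finite, so this inequality survives in the limit.

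For b we may assume $\operatorname{rank}(Z)>p$. Give each projector $P$ of rank $p$ its vector of losses $l(P)$, with coordinates $\operatorname{tr}(I-P)Y_iY_i'$. Let $\mathcal D$ be the convex hull of these vectors plus the nonnegative orthant. It is closed and convex, and contains no lines.

Decrease all coordinates of $l(P)$ at the same rate until the boundary of $\mathcal D$ is reached. The resulting point lies in a face of dimension less than $k$. It is therefore a convex combination of at most $k$ extreme points of $\mathcal D$, plus a nonnegative vector (Rockafellar, 1970, theorems 17.1 and 18.5). For each positive $w$, one of these extreme points has weighted loss at most that of $P$.

Every extreme point is a limit of exposed points (ibid., theorem 18.6). An exposed point of $\mathcal D$ is the unique minimizer of a linear function, whose coefficients $w$ must all be positive. It thus equals $l(P')$ for a projector $P'$ that is optimal at $w$. By compactness, each extreme point is the loss vector of a limit of optimal projectors. Replace every member of the list by its at most $k$ limits. Q.E.D.

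In De Leeuw's problem $A_1=A$, $A_2=LL'$ and $w=(1,\varepsilon^2)$. Let $r=\operatorname{rank}(A)$ and $t=\operatorname{rank}(YL)$ be positive, and let $1\le p<r+t$. Then $\nu=1+\min(p,r,t,r+t-p)$. For $0<\delta\le1$ the entire penalty path is consequently represented, within a factor $1+\delta$, by

$$O\!\left(\frac{\min(p,\;r,\;t,\;r+t-p)}{\sqrt\delta}\right)$$

matrices, with an absolute constant. Each of them is a solution for some $\varepsilon$, or a limit of solutions as $\varepsilon$ tends to zero or infinity. By theorem 7 this order cannot be improved for any such $r,t,p$.

The singular problem is feasible when $p\ge t$. In that case one member of the list satisfies $XL=YL$ exactly, and is within a factor $1+\delta$ of the constrained minimum. The size of the list is then $O(t/\sqrt\delta)$, however large the rank $p$ and the number of other variables may be.

## 8: Further questions

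Our bounds are sharp for each fixed $k$, but they do not determine the dependence on $k$. The constant $C_k$ given by the proof is doubly exponential. Theorem 6 is also an existence result, and we have not bounded the work needed to find a list of this size.

## References:

J. de Leeuw: Principal component analysis with a singular weight matrix. Report RR-85-18, 1985.

A. Deshpande, L. Rademacher, S. Vempala & G. Wang: Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2, 2006.

I. Diakonikolas & M. Yannakakis: Succinct approximate convex Pareto curves. Proceedings of SODA, 2008.

R.M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 10, 1974.

F.R. Gantmacher & M.G. Krein: Oscillation matrices and kernels and small vibrations of mechanical systems. Revised edition, Providence, AMS Chelsea, 2002.

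G.H. Golub, A. Hoffman & G.W. Stewart: A generalization of the Eckart-Young-Mirsky matrix approximation theorem. Linear Algebra and its Applications, 88/89, 1987.

S. Gupta, J. Moondra & M. Singh: Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555, 2025.

S. Helfrich, A. Herzel, S. Ruzika & C. Thielen: An approximation algorithm for a general class of multi-parametric optimization problems. Journal of Combinatorial Optimization, 2022. arXiv:2109.10076.

J.B. Hough, M. Krishnapur, Y. Peres & B. Virág: Determinantal processes and independence. Probability Surveys, 3, 2006.

K. Jogdeo & S.M. Samuels: Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Annals of Mathematical Statistics, 39, 1968.

J. Mairal & B. Yu: Complexity analysis of the lasso regularization path. Proceedings of ICML, 2012.

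G.J. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal, 29, 1962.

C.H. Papadimitriou & M. Yannakakis: On the approximability of trade-offs and optimal access of web sources. Proceedings of FOCS, 2000.

R.T. Rockafellar: Convex analysis. Princeton University Press, 1970.

S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh & S. Vempala: The price of fair PCA: one extra dimension. arXiv:1811.00103, 2018.

D.P. Woodruff & S. Zhou: Consistent low-rank approximation. arXiv:2603.02148, 2026.
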